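\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\ALCP}{\mathcal{ALC}(\PP)}
\newcommand{\FOLP}{\mathsf{FO}(\PP)}
\newcommand{\dia}[4]{#1\,\PP_{#2}\lceil #3: #4\rceil}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\qr}{\mathsf{qr}}
\newcommand{\FV}{\mathsf{FV}}
\newcommand{\ev}{\operatorname{E}}
\newcommand{\pred}{\operatorname{Pred}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Modal Characterization Theorem with Elementary Size Bounds\\
for a Probabilistic Fuzzy Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

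\begin{document}
\maketitle

\begin{abstract}
The fuzzy description logic of \emph{probably} combines the Zadeh
connectives with expectations over discrete probability
distributions. Wild, Schr\"oder, Pattinson and K\"onig have shown that
a rank-$n$ formula~$\phi$ of the corresponding first-order logic, if
non-expansive wrt.\ behavioural distance, is a uniform limit of
concepts of rank at most~$3^n$. Their theorem does not bound the size
of these concepts. We show that precision~$\epsilon$ is attained by a
concept of rank at most~$n$ and size $2^{(|\phi|/\epsilon)^{O(n)}}$.
The translation is thus elementary, in contrast to that in van
Benthem's classical theorem. We also show that no exponential can be
removed from this bound. One fixed formula requires size
$2^{\Omega(\epsilon^{-1/4})}$, and with two roles, doubly exponential
size in~$|\phi|$ can be necessary already at constant precision.
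\end{abstract}

\section{Introduction}

A weather report that calls a storm probable conveys probabilistic
information without committing to a figure. Fuzzy logic accommodates
such statements by a modality~$\PP$, read \emph{probably}, that returns
the expected truth value of its argument~\cite{Zadeh68}. It has been
used both in logics of probabilistic processes~\cite{BW05} and in
description logics~\cite{SP11}. The basic description logic of this
kind, $\ALCP$, embeds into a probabilistic fuzzy first-order logic
$\FOLP$. Under Zadeh semantics of the connectives, its concepts are
non-expansive wrt.\ behavioural distance, or briefly
\emph{bisimulation-invariant}. Wild, Schr\"oder, Pattinson and
K\"onig~\cite{WSPK19} prove a converse in the style of van Benthem's
theorem~\cite{vB76}: a bisimulation-invariant $\FOLP$-formula of
rank~$n$ is a uniform limit of $\ALCP$-concepts of rank at most~$3^n$.

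Anyone who wants to replace a formula with a concept will ask how large
the concept has to be for a given precision~$\epsilon$. There are two
reasons to expect a non-elementary answer. First, in the classical
setting, bisimulation-invariant first-order logic is non-elementarily
more succinct than modal logic~\cite{HV16}. Second, the proof by Wild
et al.\ approximates \emph{all} properties that are non-expansive at a
given finite depth. Some of these require a size that is a tower of
exponentials in $1/\epsilon$, of height growing with the depth
(Proposition~\ref{prop:tower}).

We show that neither tower occurs. In the setting of Wild et al.,
\emph{every bisimulation-invariant $\FOLP$-formula~$\phi$ of rank~$n$
is approximated within~$\epsilon$ by an $\ALCP$-concept of rank at
most~$n$ and size $2^{(|\phi|/\epsilon)^{O(n)}}$.} For a fixed formula,
this is exponential in a polynomial of $1/\epsilon$; for fixed
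precision, it is doubly exponential in the formula. In both respects,
the number of exponentials is optimal. We exhibit a single formula that
needs size $2^{\Omega(\epsilon^{-1/4})}$, and formulae with two roles
that need size $2^{2^{\Omega(|\phi|)}}$ at precision $1/280$. In
passing, these results answer two questions raised by Wild et al.: the
characterization holds also over finite models, and it becomes false if
approximation is replaced with equivalence.

The proof uses sampling in place of locality. We show that the value of
an invariant formula at a state is close to its expected value on a
random tree, obtained by repeatedly drawing about $\epsilon^{-2}$
successors. We also show that the expectation of any non-expansive
function of such a tree is approximated by a small concept. The central
arguments are in the main text, and the remaining proofs are in the
appendix.

\paragraph{Related Work}
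The closest work is that of Wild et al.~\cite{WSPK19,WSPK18b}, which
builds on their theorem for relational fuzzy modal
logic~\cite{WSPK18a}. Wild and Schr\"oder~\cite{WS21} extend both
results to quantale-valued coalgebraic logics. These theorems bound the
rank of approximants; we are not aware of earlier elementary bounds on
their size. Classically, the finite-model version of van Benthem's
theorem is due to Rosen~\cite{Rosen97}, and Otto~\cite{Otto04}
determines the optimal modal depth, which is exponential in the
quantifier rank.

Several of our tools come from other areas. Approximating a function by
its expectation over samples is Bernstein's method~\cite{Bern12}, and
sample trees are used in planning~\cite{KMN02}. Comparing a sample with
a random half of itself is a form of symmetrization~\cite{VC71}.
Invariance under uniform copying of successors, which we use to
eliminate equality, is familiar from graph neural networks with mean
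aggregation (see~\cite{KL26}). The construction of concepts uses
Maurey's sparsification of convex combinations~\cite{Pisier81},
McShane's extension formula~\cite{McS34}, and a minimax argument in the
spirit of the dense model theorem~\cite{RTTV08,Gowers10}. The lower
bounds rest on the well-known fact that a space of small dimension
cannot approximate many orthogonal functions
(e.g.~\cite{Barron93,Krause96}). They are related to separations
between neural networks that pool over single elements and networks
that pool over pairs, proved for analytic activations by Zweig and
Bruna~\cite{ZB22}; see also~\cite{Cost26}.

\section{Fuzzy Probabilistic Logics}\label{sec:logics}

We use the logics of \cite{WSPK19}, keeping roles explicit. A
\emph{signature}~$\Sigma$ consists of finitely many \emph{atomic
concepts}~$A$ and \emph{roles}~$r$, and we put $m=|\Sigma|\ge1$. The
\emph{concepts} of $\ALCP$ and the \emph{formulae} of $\FOLP$ are given
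by
\begin{align*}
C,D&::=q\mid A\mid C\ominus q\mid\neg C\mid C\sqcap D\mid\PP r.\,C\\
\phi,\psi&::=q\mid A(x)\mid x=y\mid\phi\ominus q\mid\neg\phi\mid
\phi\sqcap\psi\mid\exists x.\,\phi\mid\dia{x}{r}{y}{\phi}
\end{align*}
with $q\in\mathbb{Q}\cap[0,1]$. The last construct binds~$y$ and
leaves~$x$ free. The \emph{rank} of a concept, and the rank $\qr(\phi)$
of a formula, is the nesting depth of $\PP$, $\exists$ and atomic
concepts. So $A(x)$ has rank~$1$, and $x=y$ has rank~$0$.

A \emph{model}~$\CI$ has a non-empty set $\Delta^\CI$ of \emph{states}
and maps $A^\CI\colon\Delta^\CI\to[0,1]$. For each role~$r$ and
state~$a$, it has a map $r_a\colon\Delta^\CI\to[0,1]$ that is either a
discrete probability distribution or zero; in the latter case, $a$ is
\emph{$r$-blocking}. Truth values lie in $[0,1]$, and the connectives
are interpreted by
\[
\neg u=1-u,\qquad u\ominus v=\max(u-v,0),\qquad u\sqcap v=\min(u,v).
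\]
Negation binds most tightly. Finite maxima $\bigsqcup_i C_i$ abbreviate
negated conjunctions of negations. Equality takes the values $0$
and~$1$, the quantifier~$\exists$ takes suprema over~$\Delta^\CI$, and
\[
(\PP r.\,C)^\CI(a)=\sum_b r_a(b)\,C^\CI(b),\qquad
(\dia{x}{r}{y}{\phi})^\CI(\alpha)
=\sum_b r_{\alpha(x)}(b)\,\phi^\CI(\alpha[y\mapsto b])
\]
for states~$a$ and variable assignments~$\alpha$. We drop the
superscript~$\CI$ where possible. Every concept can be read as a
formula of the same rank with one free variable.

\begin{defn}
Let $Q$ be a $[0,1]$-valued property of states in models, e.g.\ a
formula $\phi(x)$. An \emph{$\epsilon$-approximant} of~$Q$ is a
concept~$C$ such that $|Q^\CI(a)-C^\CI(a)|\le\epsilon$ for all
models~$\CI$ and all $a\in\Delta^\CI$. The \emph{size} $|C|$ or
$|\phi|$ is the number of nodes in the syntax tree, where a rational
constant counts as one node.
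\end{defn}

Charging for the bits of the constants would make little difference:
rounding all constants in~$C$ to multiples of
$1/\lceil|C|/\epsilon\rceil$ changes the values of~$C$ by at
most~$\epsilon$.

\section{Behavioural Distances}\label{sec:dist}

A \emph{coupling} of two discrete distributions is a distribution on
pairs that has them as marginals. We write $\ev_\mu(f)$ for the
expectation of~$f$ under~$\mu$.

\begin{defn}[Behavioural distance]
Let $\CI,\CJ$ be models and $e\colon\Delta^\CI\times\Delta^\CJ\to[0,1]$.
Let $e^\downarrow(r_a,r_b)$ be the infimum of $\ev_\mu(e)$ over all
couplings~$\mu$ of $r_a$ and~$r_b$. If both states are $r$-blocking,
this value is taken to be~$0$, and if exactly one is, it is taken to
be~$1$. Put
\[
\Phi(e)(a,b)=\max\Bigl(\max_A|A^\CI(a)-A^\CJ(b)|,\
\max_r e^\downarrow(r_a,r_b)\Bigr).
\]
The \emph{depth-$j$ distance} is $d_j=\Phi^j(0)$, and the
\emph{behavioural distance}~$d$ is the least fixed point of the
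monotone map~$\Phi$. A formula $\phi(x)$ is
\emph{bisimulation-invariant} if $|\phi^\CI(a)-\phi^\CJ(b)|\le d(a,b)$
for all $\CI,a$ and $\CJ,b$.
\end{defn}

The $d_j$ are the Wasserstein pseudometrics of \cite{WSPK19}. The
distance~$d$ is introduced there by means of a game;
Appendix~\ref{app:game} checks that the definitions agree. Note that
$d_j(a,b)$ depends only on the states reachable from $a$ and~$b$.

A \emph{bounded morphism} $f\colon\CI\to\CJ$ is a map of states that
preserves the values of atomic concepts and satisfies
$r_{f(a)}(b)=\sum_{f(a')=b}r_a(a')$. Examples are embeddings into
disjoint unions and inclusions of submodels that are closed under
successors.

\begin{lem}\label{lem:basic}
We have $d_j\le d_{j+1}\le d$, and concepts of rank at most~$j$ are
non-expansive wrt.~$d_j$. If $f$ is a bounded morphism, then
$d(a,f(a))=0$; so bounded morphisms preserve the values of
bisimulation-invariant formulae.
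\end{lem}

We can now state the main theorem, whose proof is completed in
Section~\ref{sec:main}. Throughout, constants hidden in $O$ and
$\Omega$ are absolute unless stated otherwise.

\begin{thm}[Modal characterization with size bound]\label{thm:main}
Let $\phi(x)$ be a bisimulation-invariant $\FOLP$-formula of rank~$n$,
and let $\epsilon\in(0,\frac12]$ be rational. Then one can compute an
$\epsilon$-approximant~$C$ of~$\phi$ that has rank at most~$n$ and size
\[
|C|\le 2^{(|\phi|/\epsilon)^{O(n)}}.
\]
More precisely, if $n\ge1$, then $\log|C|=O\bigl((2mN)^{3n+3}\bigr)$
for some $N=O\bigl(n^4\epsilon^{-2}\log(|\phi|/\epsilon)\bigr)$. The
same holds if invariance and approximation are both restricted to
finite models.
\end{thm}

The rank cannot be lowered. The rank-$n$ concept
$\PP r.\cdots\PP r.\,A$ takes the values $0$ and~$1$ at the starting
points of two chains that have $d_{n-1}$-distance~$0$. As to the size,
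we prove the following in Section~\ref{sec:lower}.

\begin{thm}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item\label{it:eps} There is a bisimulation-invariant formula of
rank~$6$, with one atomic concept and one role, all of whose
$\epsilon$-approximants have $2^{\Omega(\epsilon^{-1/4})}$ distinct
subconcepts as $\epsilon\to0$. In particular, it is not equivalent to
any concept.
\item\label{it:size} For each $i\ge1$, there is a
bisimulation-invariant formula of size $O(i)$, with one atomic concept
and two roles, all of whose $\frac1{280}$-approximants have at least
$\frac34\,2^{2^i}-1$ distinct subconcepts.
\end{enumerate}
Both claims hold for approximants of any rank, even if approximation is
required only on finite models, and even if arbitrary functions
$[0,1]^k\to[0,1]$ are admitted as connectives in concepts.
\end{thm}

\section{Modal Approximation of Sampled Properties}\label{sec:approx}

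We first construct small concepts for properties that are obtained by
averaging over random samples. First-order logic plays no role in this
section. Our probabilistic tool is the maximal form of Hoeffding's
inequality \cite[Lemma~2.2 and Section~2.5]{BLM13}.

\begin{lem}\label{lem:hoeff}
Let each of $X_1,\dots,X_K$ be an average of $N$ independent random
variables with values in an interval of length~$w$. (The $X_k$ may
depend on each other.) Then
\[
\ev\max_{k\le K}|X_k-\ev X_k|\le w\sqrt{\frac{\ln(2K)}{2N}}.
\]
\end{lem}

For a finite metric space~$Z$, we write $\pred(Z)$ for the set of
non-expansive maps $Z\to[0,1]$. For $f,w\colon Z\to\mathbb{R}$ and a
finite set~$H$ of such functions, put $\ip fw=\sum_z f(z)w(z)$ and
$\norm w_H=\max_{h\in H}|\ip hw|$.

\begin{defn}[Samples]\label{def:samples}
Fix a \emph{width} $N\ge1$. We define finite metric spaces~$T_j$ of
\emph{samples of depth~$j$} and auxiliary spaces $Z_{j,c}$ for
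$c\in\Sigma$. All their metrics are denoted by~$\rho$ and are bounded
by~$1$. Put
\[
T_0=\{*\},\qquad Z_{j,A}=\{0,1\},\qquad Z_{j,r}=T_j\cup\{\bot\},\qquad
T_{j+1}=\prod_{c\in\Sigma}(Z_{j,c})^N.
\]
Here $\rho(0,1)=1$, the new point~$\bot$ has distance~$1$ from all
of~$T_j$, and on $T_{j+1}$,
\[
\rho(t,t')=\max_{c\in\Sigma}\frac1N\sum_{i=1}^N\rho(t_{c,i},t'_{c,i}).
\]
A \emph{profile} is a family $\pi=(\pi_c)_{c\in\Sigma}$ of
distributions $\pi_c$ on $Z_{j,c}$. It induces the distribution
$\pi^N$ on $T_{j+1}$ under which all entries $t_{c,i}$ are independent
and $t_{c,i}$ has law~$\pi_c$.

Every state~$a$ of a model determines distributions $\sigma_j(a)$
on~$T_j$ and profiles $\pi_j(a)$ as follows.
\begin{itemize}
\item $\sigma_0(a)$ is concentrated on~$*$, and
$\sigma_{j+1}(a)=\pi_j(a)^N$.
\item $\pi_j(a)_A$ gives probability $A(a)$ to~$1$.
\item $\pi_j(a)_r$ is concentrated on~$\bot$ if $a$ is $r$-blocking,
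and is $\sum_b r_a(b)\,\sigma_j(b)$ otherwise.
\end{itemize}
\end{defn}

So one samples a state by tossing $N$ coins for each atomic concept and
drawing $N$ successors for each role, which are then sampled in turn.
Since $|T_{j+1}|\le(|T_j|+1)^{mN}$, induction gives
\begin{equation}\label{eq:Tsize}
\log_2(|T_j|+1)\le(2mN)^j.
\end{equation}

Our aim is to approximate $a\mapsto\ev_{\sigma_j(a)}(g)$ for
$g\in\pred(T_j)$. This is a polynomial in the probabilities, but
$\ALCP$ has neither sums nor products, and cannot amplify differences
of truth values. We therefore look for a small family of non-expansive
test functions that controls the polynomial with Lipschitz
constant~$1$, up to a small additive error. For the rest of the
section, fix a rational $\delta\in(0,1)$ and assume
\begin{equation}\label{eq:N}
N\ge\delta^{-2}\ln(3m).
\end{equation}

\begin{lem}[Few tests suffice]\label{lem:tests}
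Let $g\in\pred(T_{j+1})$ be rational-valued, and put
\[
G(\pi)=\ev_{\pi^N}(g),\qquad \ell=2\ln|T_{j+1}|,\qquad
s=\lceil2\ell m^2\delta^{-4}\rceil.
\]
One can compute sets $F_c\subseteq\pred(Z_{j,c})$ of at most
$e^{s\ell}$ rational-valued functions each, such that for all profiles
$\pi,\nu$,
\begin{equation}\label{eq:tests}
|G(\pi)-G(\nu)|\le\max_{c\in\Sigma}\norm{\pi_c-\nu_c}_{F_c}+4\delta.
\end{equation}
\end{lem}

\begin{proof}
Write $T=T_{j+1}$ and $Z_c=Z_{j,c}$.

\emph{Sections of $g$.} For $t\in T$, let $t[c,i\mapsto z]$ be the
result of replacing the entry $t_{c,i}$ with~$z$. Let $H_c$ consist of
the functions
\[
z\mapsto N\Bigl(g(t[c,i\mapsto z])-\min_{z'}g(t[c,i\mapsto z'])\Bigr)
\qquad(t\in T,\ i\le N)
\]
on~$Z_c$. Changing one entry moves a sample by at most $1/N$, so these
functions take values in $[0,1]$. As $|T|\ge2^N\ge2N$, both $2|H_c|$
and $2|Z_c|$ are at most $|T|^2=e^\ell$. Changing the law of a single
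entry from $\pi_c$ to $\pi'_c$ changes the expectation of~$g$ by at
most $\norm{\pi_c-\pi'_c}_{H_c}/N$. Doing this for all entries in turn
gives
\begin{equation}\label{eq:hybrid}
|G(\pi)-G(\pi')|\le\sum_{c\in\Sigma}\norm{\pi_c-\pi'_c}_{H_c}.
\end{equation}

\emph{The tests.} Put $L=m/\delta$, and let $B_c$ be the convex hull of
$\{\pm Lh\mid h\in H_c\}$. Let $B'_c$ be the set of averages of $s$ of
these generators, with repetitions allowed. Then
$|B'_c|\le e^{s\ell}$. Given $h\in B_c$, draw $s$ generators
independently according to a convex combination that represents~$h$. By
Lemma~\ref{lem:hoeff}, some outcome $h'\in B'_c$ satisfies
$\norm{h-h'}_\infty\le2L\sqrt{\ell/(2s)}\le\delta$.

For $h\colon Z_c\to\mathbb{R}$, put
$\hat h(z')=\max_z(h(z)-\rho(z,z'))$. Then $\hat h\ge h$. Moreover,
$\hat h$ is non-expansive, so its values lie in an interval of
length~$1$. The map $h\mapsto\hat h$ is non-expansive for the supremum
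norm. Define
\[
F_c=\{\hat h-\min\hat h\mid h\in B'_c\}.
\]
For all $h\in B_c$ and all profiles $\pi,\nu$, we then have
\begin{equation}\label{eq:envelope}
\ip{\hat h}{\pi_c-\nu_c}\le
\min\bigl(1,\ \norm{\pi_c-\nu_c}_{F_c}+2\delta\bigr).
\end{equation}

\emph{An intermediate profile.} Fix $\pi$, $\nu$ and~$c$. Let $\mu$
range over the distributions on $Z_c\times Z_c$ with second
marginal~$\nu_c$, and write $\mu^{(1)}$ for the first marginal. The
minimax theorem for bi-affine functions on polytopes yields
\begin{align*}
v_c&:=\min_\mu\Bigl(L\norm{\pi_c-\mu^{(1)}}_{H_c}+\ev_\mu(\rho)\Bigr)\\
&=\min_\mu\max_{h\in B_c}\Bigl(\ip h{\pi_c}
  -\sum_{z,z'}\mu(z,z')\bigl(h(z)-\rho(z,z')\bigr)\Bigr)\\
&=\max_{h\in B_c}\Bigl(\ip h{\pi_c}-\ip{\hat h}{\nu_c}\Bigr)
\ \le\ \max_{h\in B_c}\ip{\hat h}{\pi_c-\nu_c}.
\end{align*}
Let $\mu_c$ attain the minimum, and let $\pi'_c$ be its first marginal.
By~\eqref{eq:envelope},
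\[
\norm{\pi_c-\pi'_c}_{H_c}\le\frac{v_c}L\le\frac\delta m
\qquad\text{and}\qquad
\ev_{\mu_c}(\rho)\le v_c\le\norm{\pi_c-\nu_c}_{F_c}+2\delta.
\]
The first estimate and~\eqref{eq:hybrid} give
$|G(\pi)-G(\pi')|\le\delta$. Now draw $t,t'\in T$ by drawing all pairs
$(t_{c,i},t'_{c,i})$ independently from~$\mu_c$. By non-expansiveness
of~$g$, Lemma~\ref{lem:hoeff} and~\eqref{eq:N},
\[
|G(\pi')-G(\nu)|\le\ev\rho(t,t')\le\max_c\ev_{\mu_c}(\rho)+\delta
\le\max_c\norm{\pi_c-\nu_c}_{F_c}+3\delta.\qedhere
\]
\end{proof}

The tests are again non-expansive functions of samples of the same
width. The lemma can therefore be applied to them recursively, without
incurring a further exponential at each level.

\begin{thm}\label{thm:approx}
Assume~\eqref{eq:N}, and let $g\in\pred(T_j)$ be rational-valued. One
can compute a concept $C_g$ of rank at most~$j$ with
$\ln|C_g|=O\bigl((2mN)^{3j+3}\bigr)$ such that, for all states~$a$ in
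all models,
\[
|C_g(a)-\ev_{\sigma_j(a)}(g)|\le6j\delta.
\]
\end{thm}

\begin{proof}
Induction on~$j$. For $j=0$, take the constant $g(*)$. Now let
$g\in\pred(T_{j+1})$, and take $G,\ell,s,F_c$ from
Lemma~\ref{lem:tests}. For atomic concepts~$A$, we replace $F_A$ with
the set that contains just the inclusion $\{0,1\}\to[0,1]$. This can
only increase $\norm{\pi_A-\nu_A}_{F_A}$, so~\eqref{eq:tests} remains
true. Abbreviate $\norm{\pi-\nu}=\max_c\norm{\pi_c-\nu_c}_{F_c}$.

\emph{A finite set of profiles.} Put $M=\lceil s\ell\delta^{-2}\rceil$.
Let $W$ be the set of profiles~$\nu$ in which each $\nu_c$ is an
average of $M$ point masses. Then $|W|\le|T_{j+1}|^M\le e^{M\ell}$.
For every profile~$\pi$ there is $\nu\in W$ with
$\norm{\pi-\nu}\le\delta$: for each~$c$ separately, draw $M$ points
from~$\pi_c$ and apply Lemma~\ref{lem:hoeff}, using
$\ln(2|F_c|)\le2s\ell$. Put
\[
\tilde G(\pi)=\max_{\nu\in W}\bigl(G(\nu)\ominus\norm{\pi-\nu}\bigr).
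\]
By~\eqref{eq:tests}, each term of the maximum is at most
$G(\pi)+4\delta$, and a term with $\norm{\pi-\nu}\le\delta$ is at least
$G(\pi)-6\delta$. Hence $|\tilde G(\pi)-G(\pi)|\le6\delta$.

\emph{The concept.} For $f\in F_c$, define
\[
C_{A,f}=A,\qquad
C_{r,f}=(\PP r.\,C_{f|_{T_j}})\sqcup(f(\bot)\sqcap\neg\PP r.\,1).
\]
These concepts have rank at most $j+1$, and $C_{c,f}(a)$ is within
$6j\delta$ of $\ip f{\pi_j(a)_c}$. Indeed, the two values are equal if
$c$ is an atomic concept or if $c=r$ and $a$ is $r$-blocking. In the
remaining case, we average the inductive hypothesis over~$r_a$. Now put
\begin{align*}
D_\nu&=\bigsqcup_{c\in\Sigma,\,f\in F_c}
\Bigl(\bigl(C_{c,f}\ominus\ip f{\nu_c}\bigr)\sqcup
\bigl(\neg C_{c,f}\ominus(1-\ip f{\nu_c})\bigr)\Bigr),\\
C_g&=\bigsqcup_{\nu\in W}\bigl(\neg D_\nu\ominus(1-G(\nu))\bigr).
\end{align*}
All constants are rational and computable. The value
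$D_\nu(a)=\max_{c,f}|C_{c,f}(a)-\ip f{\nu_c}|$ is within $6j\delta$ of
$\norm{\pi_j(a)-\nu}$. So $C_g(a)=\max_\nu(G(\nu)\ominus D_\nu(a))$ is
within $6j\delta$ of $\tilde G(\pi_j(a))$, and hence within
$6(j+1)\delta$ of $G(\pi_j(a))=\ev_{\sigma_{j+1}(a)}(g)$.

\emph{Size.} The step from $j$ to $j+1$ multiplies the maximal size by
$O(m\,e^{s\ell}e^{M\ell})$. The logarithm of this factor is
$O(\ell^3m^2\delta^{-6})$. We have $\ell\le2(2mN)^{j+1}$
by~\eqref{eq:Tsize} and $m^2\delta^{-6}\le(2mN)^3$ by~\eqref{eq:N}, so
the logarithm is $O\bigl((2mN)^{3(j+1)+3}\bigr)$. Summing this
geometric progression over the levels gives the claimed bound.
\end{proof}

\section{Sampling}\label{sec:sampling}

We next show that every bisimulation-invariant formula is close to a
property of the kind treated in Theorem~\ref{thm:approx}, for a small
width. To evaluate formulae on samples, we read samples as models.

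\begin{defn}
The sample~$*$ is \emph{proper}. A sample $t\in T_{j+1}$ is
\emph{proper} if for each role~$r$, the entries $t_{r,i}$ are either
all~$\bot$ or all proper samples. Proper samples determine finite tree
models as follows.
\begin{itemize}
\item The tree of~$*$ is a single state that is blocking for all roles
and gives value~$0$ to all atomic concepts.
\item The root of the tree of $t\in T_{j+1}$ gives value
$\frac1N\sum_i t_{A,i}$ to~$A$. It is $r$-blocking if the $t_{r,i}$
are~$\bot$. Otherwise it has $N$ distinct $r$-successors, each of
probability $1/N$, which are the roots of disjoint copies of the trees
of $t_{r,1},\dots,t_{r,N}$.
\end{itemize}
We write $\phi(t)$ for the value of a formula $\phi(x)$ at the root.
\end{defn}

The distribution $\sigma_j(a)$ is concentrated on proper samples. We
now denote it by $\sigma^N_j(a)$, since the width will vary. For the
rest of this section, $\phi(x)$ is a bisimulation-invariant formula of
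rank $n\ge1$.

\begin{lem}\label{lem:rho}
For proper $t,t'\in T_n$, we have $|\phi(t)-\phi(t')|\le\rho(t,t')$.
\end{lem}

If every state is split into many copies, then a random successor is
unlikely to equal any state named before. This leads to the following
normal form.

\begin{lem}[Elimination of equality]\label{lem:eq}
The formula $\phi$ is equivalent to a formula $\phi^\circ(x)$ without
equality that has rank at most~$n$.
\end{lem}

Within a fixed model, formulae without equality are Lipschitz
continuous wrt.\ finite-depth distance. Together with the law of large
numbers, this yields:

\begin{lem}\label{lem:limit}
For every state~$a$ of a model,
$\lim_{N\to\infty}\ev_{\sigma^N_n(a)}(\phi)=\phi(a)$.
\end{lem}

It remains to bound the rate of convergence. A direct comparison of a
model with its sample would have to control all values of the
quantified variables in an arbitrarily large model. We compare a sample
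with a random half of itself instead. By invariance, the discarded
states may be left in the model, so that quantifiers range over the
same small set on both sides.

\begin{thm}[Sampling]\label{thm:sampling}
Put $\lambda_N=\ln\bigl(2|\phi|(4mN)^{n^2}\bigr)$. For all $N\ge1$ and
all states~$a$ in all models,
\[
\bigl|\phi(a)-\ev_{\sigma^N_n(a)}(\phi)\bigr|\le5n\sqrt{\lambda_N/N}.
\]
\end{thm}

\begin{proof}
Put $e_N=\ev_{\sigma^N_n(a)}(\phi)$. We first show that
\begin{equation}\label{eq:halving}
|e_{2N}-e_N|\le n\sqrt{\lambda_N/(2N)}.
\end{equation}
Fix a proper sample~$t$ of depth~$n$ and width~$2N$, and let $\CI$ be
its tree. Then $|\Delta^\CI|\le\sum_{i\le n}(2mN)^i\le(4mN)^n$. At each
node of depth less than~$n$, for each $c\in\Sigma$ and each $i\le N$,
select one of the two entries with indices $(c,2i-1)$ and $(c,2i)$ by
an independent fair coin. Define a random model~$\CJ$ \emph{on the same
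set of states} as follows. At each such node, $A^\CJ$ is the average of
the selected $A$-entries, and the $r$-distribution is uniform on the
selected $r$-successors. Nodes that are $r$-blocking remain so, and
nodes of depth~$n$ are unchanged. The part of~$\CJ$ that is reachable
from the root is the tree of a proper sample~$t'$ of width~$N$. By
Lemma~\ref{lem:basic}, the value of $\phi^\CJ$ at the root
is~$\phi(t')$.

Let $\chi$ be a subformula of~$\phi$ of the form $A(z)$ or
$\dia{z}{r}{y}{\psi}$, and let $\alpha$ be an assignment of its free
variables. In the respective cases, put
\[
X_{\chi,\alpha}=A^\CJ(\alpha(z))\qquad\text{or}\qquad
X_{\chi,\alpha}=\sum_b r^\CJ_{\alpha(z)}(b)\,
\psi^\CI(\alpha[y\mapsto b]).
\]
Here $\psi$ is evaluated in~$\CI$, so its values do not depend on the
coins. Thus $X_{\chi,\alpha}$ is an average of $N$ independent
$[0,1]$-valued variables (possibly all zero), and its expectation is
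$\chi^\CI(\alpha)$. Since $\chi$ has rank at least~$1$, it lies in the
scope of at most $n-1$ binders, so it has at most $n$ free variables.
Hence there are at most $|\phi|(4mN)^{n^2}$ pairs $(\chi,\alpha)$. Let
$\tau$ be the maximum of $|X_{\chi,\alpha}-\chi^\CI(\alpha)|$ over
these pairs, or $0$ if there are none. By Lemma~\ref{lem:hoeff},
$\ev\tau\le\sqrt{\lambda_N/(2N)}$.

We claim that for all subformulae~$\chi$ of~$\phi$ and all~$\alpha$,
\[
|\chi^\CJ(\alpha)-\chi^\CI(\alpha)|\le\qr(\chi)\,\tau.
\]
We use induction on~$\chi$. Constants and equations have the same value
in both models, and the case $A(z)$ holds by definition of~$\tau$. The
connectives are non-expansive wrt.\ the maximum of the differences of
their arguments. So is~$\exists$, since the two models have the same
states. For $\chi=\dia{z}{r}{y}{\psi}$, the inductive hypothesis gives
$|\chi^\CJ(\alpha)-X_{\chi,\alpha}|\le\qr(\psi)\,\tau$, and passing
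from $X_{\chi,\alpha}$ to $\chi^\CI(\alpha)$ adds at most~$\tau$. This
proves the claim.

In particular, $|\phi(t')-\phi(t)|\le n\tau$. Now let $t$ have law
$\sigma^{2N}_n(a)$, and toss the coins independently of~$t$, in advance
for all positions of the full tree. For each outcome of the coins, $t'$
retains a fixed half of the independent and identically distributed
entries at each node, so $t'$ has law $\sigma^N_n(a)$. Taking
expectations proves~\eqref{eq:halving}.

Finally, $\lambda_{2^iN}=\lambda_N+in^2\ln2\le(i+1)\lambda_N$. By
Lemma~\ref{lem:limit} and~\eqref{eq:halving},
\[
|\phi(a)-e_N|\le\sum_{i\ge0}|e_{2^{i+1}N}-e_{2^iN}|
\le n\sqrt{\frac{\lambda_N}{2N}}\ \sum_{i\ge0}\sqrt{(i+1)2^{-i}}.
\]
By the Cauchy--Schwarz inequality, the last sum is at most
$(1-2^{-1/2})^{-3/2}<5\sqrt2$.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

It remains to choose the width and to combine the two previous
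sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=0$, then $\phi$ is equivalent to a rational constant, so let
$n\ge1$. We discard the symbols that do not occur in~$\phi$, keeping
one if none occurs. This preserves invariance, since models of the
smaller signature expand, with unchanged distances, by making the other
atomic concepts zero and the other roles blocking. So we may assume
$m\le|\phi|$; also $n\le|\phi|$. Put
\[
\delta=\frac\epsilon{12n},\qquad
N=\bigl\lceil\gamma\,n^4\epsilon^{-2}
\lceil\log_2(|\phi|/\epsilon)\rceil\bigr\rceil
\]
for an integer $\gamma\ge2$. Then
$\lambda_N=O\bigl(n^2(\ln\gamma+\ln(|\phi|/\epsilon))\bigr)$, and so
$5n\sqrt{\lambda_N/N}=O\bigl(\epsilon\sqrt{(\ln\gamma)/\gamma}\bigr)$.
For a sufficiently large absolute constant~$\gamma$, this is at most
$\epsilon/2$, and~\eqref{eq:N} holds as well.

Define $g\colon T_n\to[0,1]$ by
\[
g(t)=\max\{\phi(t')\ominus\rho(t,t')\mid t'\in T_n\text{ proper}\}.
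\]
This function is non-expansive, rational-valued and computable. By
Lemma~\ref{lem:rho}, it agrees with~$\phi$ on proper samples. Let
$C=C_g$ be the concept given by Theorem~\ref{thm:approx}, which has
rank at most~$n$. Using Theorem~\ref{thm:sampling}, we obtain
\[
|\phi(a)-C(a)|\le\bigl|\phi(a)-\ev_{\sigma^N_n(a)}(\phi)\bigr|
+\bigl|\ev_{\sigma^N_n(a)}(g)-C(a)\bigr|
\le\frac\epsilon2+6n\delta=\epsilon
\]
for all states~$a$ in all models. Moreover,
$\log|C|=O\bigl((2mN)^{3n+3}\bigr)$. This is
$(|\phi|/\epsilon)^{O(n)}$, as $2mN$ is polynomially bounded in
$|\phi|/\epsilon\ge2$.

If $a$ lies in a finite model, then invariance is applied only to
finite models: the product of that model with a finite set
(Lemma~\ref{lem:eq}), trees of samples and their halvings, their
disjoint unions with the given model, and products of these with finite
sets. This proves the claim on finite models.
\end{proof}

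\section{Lower Bounds}\label{sec:lower}

A concept sees the successor distribution of a state only through the
expectations of its subconcepts, whereas a formula can draw two
successors and compare them. We exploit this difference, taking care
that the resulting formulae are non-expansive.

\begin{defn}
A \emph{kernel} is a formula $\kappa(y,z)$ such that
\[
|\kappa^\CI(a,b)-\kappa^\CJ(a',b')|\le d(a,a')+d(b,b')
\]
for all models $\CI,\CJ$, all $a,b\in\Delta^\CI$ and all
$a',b'\in\Delta^\CJ$. For a role~$r$, put
\[
\kappa^r(y,z)=\dia{y}{r}{y'}{\dia{z}{r}{z'}{\kappa(y',z')}}.
\]
Fixing an atomic concept~$A$ and a role~$r$, we further define
\begin{align*}
\mathsf{bl}(w)&=\neg\,\dia{w}{r}{w'}{1},\qquad\qquad
\beta(x)=\dia{x}{r}{w}{\mathsf{bl}(w)},\\
\theta_\kappa(x)&=\dia{x}{r}{y}{\dia{x}{r}{z}
  {\tfrac12\sqcap A(z)\sqcap\kappa(y,z)}},\\
\phi_\kappa(x)&=\dia{x}{r}{w}{\mathsf{bl}(w)\sqcap\theta_\kappa(x)}
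  \sqcap\bigl(\neg\beta(x)\ominus\tfrac34\bigr).
\end{align*}
\end{defn}

The formula $\mathsf{bl}$ is two-valued and detects $r$-blocking
states. Therefore
\begin{equation}\label{eq:phikappa}
\phi_\kappa=\min\bigl(\beta\cdot\theta_\kappa,\ \tfrac14\ominus\beta\bigr).
\end{equation}
The factor~$\beta$ serves to scale down~$\theta_\kappa$, for which we
have only the Lipschitz constant~$2$.

\begin{lem}\label{lem:kernel}
Concepts, evaluated at $y$ or at~$z$, are kernels. Kernels are closed
under $\neg$, $\sqcap$, $\sqcup$ and $\kappa\mapsto\kappa^r$ for every
role~$r$. If $\kappa$ is a kernel, then $\phi_\kappa$ is
bisimulation-invariant.
\end{lem}

For $u,v\in\{0,1\}^k$, put $u\cdot v=\sum_iu_iv_i$ and
$\chi_v(u)=(-1)^{u\cdot v}$. The $\chi_v$ form an orthogonal basis of
the space of real functions on $\{0,1\}^k$, with
$\norm{\chi_v}_2^2=2^k$.

\begin{lem}\label{lem:dimension}
Let $\kappa$ be a kernel. Let $\CI$ be a finite model with states $a_u$
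for $u\in\{0,1\}^k$ and a set~$B$ of further states, none of them
$r$-blocking, such that $A(a_u)=0$ for all~$u$. For $b\in B$, put
\[
K_b(u)=\min\bigl(\tfrac12,A(b),\kappa(a_u,b)\bigr).
\]
Suppose that each $\chi_v$ differs by a constant from some linear
combination $\sum_b\xi_bK_b$ with $\sum_b|\xi_b|\le\Lambda$. Then every
concept~$C$, with arbitrary connectives, that is within $1/(70\Lambda)$
of~$\phi_\kappa$ on all finite models has at least $\frac34\,2^k-1$
distinct subconcepts.
\end{lem}

\begin{proof}
Adding new states to a model, with the old transitions unchanged, does
not affect the values of concepts or kernels at the old states. So we
may assume that $\CI$ has an $r$-blocking state~$o$ with $A(o)=0$. For
a distribution~$p$ on $\{0,1\}^k$ and $b\in B$, add a state $x_{p,b}$
at which all atomic concepts are~$0$ and all roles other than~$r$ are
blocking. Its $r$-distribution gives mass $\frac16$ to~$o$, mass
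$\frac5{12}p(u)$ to~$a_u$, and mass $\frac5{12}$ to~$b$. At this state,
$\beta=\frac16$ and $\theta_\kappa\le\frac12$, so
$\phi_\kappa=\theta_\kappa/6$ by~\eqref{eq:phikappa}. Only the choice
$z=b$ contributes to~$\theta_\kappa$. Hence
\begin{equation}\label{eq:diff}
\phi_\kappa(x_{p,b})-\phi_\kappa(x_{p',b})
=\tfrac{25}{864}\,\ip{K_b}{p-p'}.
\end{equation}

Let $V$ be spanned by the constant function~$1$ and the functions
$u\mapsto D(a_u)$ for the subconcepts~$D$ of~$C$. If $p-p'$ is
orthogonal to~$V$, then every subconcept $\PP r.\,D$ of~$C$ has the
same value at $x_{p,b}$ and $x_{p',b}$. The same is true of atomic
concepts and of modalities for other roles, so
$C(x_{p,b})=C(x_{p',b})$.

Suppose that $\dim V<\frac34\,2^k$, and let $\Pi$ be the orthogonal
projection onto~$V$. Since $\sum_v\norm{\Pi\chi_v}_2^2=2^k\dim V$,
there is $v$ such that $w=\chi_v-\Pi\chi_v$ satisfies
$\norm w_2^2>\frac14\,2^k$. Then
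\[
\ip{\chi_v}{w}=\norm w_2^2>\tfrac12\,2^{k/2}\norm w_2
\ge\tfrac12\norm w_1.
\]
As $w$ is orthogonal to~$1$, we can write $2w/\norm w_1=p-p'$ with
distributions $p,p'$. So $p-p'$ is orthogonal to~$V$, and
$\ip{\chi_v}{p-p'}>1$. By the hypothesis, some $b\in B$ has
$|\ip{K_b}{p-p'}|>1/\Lambda$. By~\eqref{eq:diff}, the values
of~$\phi_\kappa$ at $x_{p,b}$ and $x_{p',b}$ differ by more than
$25/(864\Lambda)>2/(70\Lambda)$, while those of~$C$ agree. This is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Item~\ref{it:eps}.} Take the kernel $\kappa=(A(y)\sqcap A(z))^r$.
Then $\phi_\kappa$ is bisimulation-invariant and has rank~$6$. Given
$k\ge1$, we build a model with blocking states $\langle t\rangle$ for
$t\in\{0,\frac1{2k},\frac2{2k},\dots,1\}$, where
$A(\langle t\rangle)=t$. Its other states are $a_u$ and $b_{v,j}$ for
$u,v\in\{0,1\}^k$ and $0\le j\le v\cdot v$. Their distributions are
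sums of $k$ contributions, one for each $i=1,\dots,k$:
\begin{itemize}
\item $a_u$ sends mass $\frac1k$ to $\langle\frac{2i-1}{2k}\rangle$ if
$u_i=0$, and mass $\frac1{2k}$ to each of $\langle\frac{i-1}k\rangle$
and $\langle\frac ik\rangle$ if $u_i=1$;
\item $b_{v,j}$ sends mass $\frac1k$ to $\langle\frac{2i-1}{2k}\rangle$
if $v_i=1$, and to $\langle0\rangle$ if $v_i=0$.
\end{itemize}
Consider the expectation of $\min(A,t)$ over the successors of~$a_u$,
and switch $u_i$ from $0$ to~$1$. If $t\notin(\frac{i-1}k,\frac ik)$,
nothing changes, as $\min(\cdot,t)$ is affine on
$[\frac{i-1}k,\frac ik]$. If $t=\frac{2i-1}{2k}$, the expectation drops
by $\frac1{4k^2}$. With $\eta=\frac1{4k^3}$ and
$\gamma_v=\kappa(a_{0\cdots0},b_{v,0})\le\frac12$, we thus have
\[
\kappa(a_u,b_{v,j})=\gamma_v-\eta\,(u\cdot v).
\]
Put $A(a_u)=0$ and $A(b_{v,j})=\gamma_v-\eta j$. The latter is
non-negative, being at least $\kappa(a_v,b_{v,j})$. Then
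$K_{b_{v,j}}(u)=\gamma_v-\eta\max(u\cdot v,j)$. On the integers
$0\le l\le v\cdot v$, the functions
\[
l\mapsto(-1)^l\qquad\text{and}\qquad
l\mapsto-2\max(l,0)+4\sum_{0<j<v\cdot v}(-1)^{j+1}\max(l,j)
\]
have the same successive differences, so they differ by a constant.
Hence Lemma~\ref{lem:dimension} applies with $\Lambda=4k/\eta=16k^4$.
It gives $\frac34\,2^k-1$ subconcepts whenever
$\epsilon\le1/(1120k^4)$, and we take
$k=\lfloor(1120\epsilon)^{-1/4}\rfloor$.

\emph{Item~\ref{it:size}.} Let $r,r'$ be the two roles, and put
$\mathsf{nb}=(\PP r.\,1)\sqcap(\PP r'.\,1)$. Starting from
$\kappa_0=A(y)\sqcap A(z)$, we want formulae that satisfy
\begin{equation}\label{eq:nand}
\kappa_{h+1}\equiv\mathsf{nb}(y)\sqcap\mathsf{nb}(z)\sqcap
\bigl((\neg\kappa_h)^r\sqcup(\neg\kappa_h)^{r'}\bigr).
\end{equation}
They are then kernels by Lemma~\ref{lem:kernel}. To obtain size $O(h)$,
we merge the two occurrences of~$\kappa_h$ by the usual device
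of~\cite{FR79}:
\begin{align*}
\kappa_{h+1}(y,z)&=\exists w.\ \dia{y}{r}{y_0}{\dia{z}{r}{z_0}
{\dia{y}{r'}{y_1}{\dia{z}{r'}{z_1}
{\exists y'.\,\exists z'.\,(\mathsf{sel}\sqcap\neg\kappa_h(y',z'))}}}},\\
\mathsf{sel}&=(w=y\sqcap y'=y_0\sqcap z'=z_0)\sqcup
(\neg(w=y)\sqcap y'=y_1\sqcap z'=z_1).
\end{align*}
If $y$ or $z$ is blocking for some role, this evaluates to~$0$.
Otherwise, the choice $w=y$ gives the value of $(\neg\kappa_h)^r$, and
any other choice of~$w$ gives that of $(\neg\kappa_h)^{r'}$. Other
choices exist unless the model has just one state, and in that case the
two values coincide. So~\eqref{eq:nand} holds.

Let $k=2^i$. Call $f\colon\{0,1\}^k\times\{0,1\}^k\to\{0,1\}$
\emph{$h$-representable} if some finite model has states $a_u,b_v$ with
$\kappa_h(a_u,b_v)=f(u,v)$ for all $u,v$. Functions that depend only
on~$u$ or only on~$v$ are $0$-representable. If $f_1,f_2$ are
$h$-representable, then $\neg(f_1\wedge f_2)$ is $(h+1)$-representable.
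To see this, take the disjoint union of the two models and add new
states $a_u,b_v$. Let each of them move with probability~$1$ along~$r$
to its namesake in the first model, and along~$r'$ to its namesake in
the second. The values of~$A$ at the new states can be chosen freely.

It follows that $(f_1\wedge f_2)\vee(f_3\wedge f_4)$ is
$(h+2)$-representable if $f_1,\dots,f_4$ are $h$-representable. So each
$u_j\wedge v_j$ and its negation are $2$-representable. By induction
on~$l$, the parity of $2^l$ such conjunctions and its negation are
$(2l+2)$-representable. For $h=2i+2$, we obtain non-blocking states
with $\kappa_h(a_u,b_v)=u\cdot v\bmod2$, $A(a_u)=0$ and $A(b_v)=1$.
Then $\chi_v=1-4K_{b_v}$, so Lemma~\ref{lem:dimension} applies to
$\phi_{\kappa_h}$ with $\Lambda=4$.
\end{proof}

We finally record that the size bound in Theorem~\ref{thm:main} depends
on first-order definability, and does not follow from invariance at
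finite depth. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

\begin{prop}\label{prop:tower}
Let $n\ge2$, and let the signature have one atomic concept and one
role. There is $\gamma_n>0$ such that for all sufficiently
small~$\epsilon$, some property that is non-expansive wrt.~$d_n$ has no
$\epsilon$-approximant of size less than
$\exp_{n-1}(\gamma_n/\epsilon)$.
\end{prop}

\section{Conclusions}

We have bounded the cost of the modal characterization of $\ALCP$. A
bisimulation-invariant formula is approximated, with no increase in
rank, by concepts whose size is exponential in a polynomial of
$1/\epsilon$ and doubly exponential in the formula. The lower bounds
show that the number of exponentials cannot be reduced, even by sharing
subconcepts or adding connectives.

The exponents themselves are not matched. For a fixed formula of
rank~$n$, our upper bound on $\log|C|$ is $\epsilon^{-6n-6-o(1)}$,
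against a lower bound of order $\epsilon^{-1/4}$ at rank~$6$. We do not
know whether the exponent has to grow with~$n$. At a fixed precision
$\epsilon\le\frac1{280}$, the worst case of $\log\log|C|$ lies between
$\Omega(|\phi|)$ and $O(|\phi|\log|\phi|)$. This lower bound uses two
roles, and we leave open whether it holds with one.

\begin{thebibliography}{99}\small
\bibitem[Barron, 1993]{Barron93} A.~Barron. Universal approximation
bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\
Inf.\ Theory}, 39:930--945, 1993.

\bibitem[Bernstein, 1912]{Bern12} S.~Bernstein. D\'emonstration du
th\'eor\`eme de Weierstrass fond\'ee sur le calcul des probabilit\'es.
\emph{Comm.\ Kharkov Math.\ Soc.}, 13:1--2, 1912.

\bibitem[Boucheron et al., 2013]{BLM13} S.~Boucheron, G.~Lugosi, and
P.~Massart. \emph{Concentration Inequalities}. Oxford University Press,
2013.

\bibitem[Cost of Symmetry, 2026]{Cost26} The cost of symmetry:
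Universality and hardness for permutation-invariant neural networks.
arXiv:2612.30403, 2026.

\bibitem[Ferrante and Rackoff, 1979]{FR79} J.~Ferrante and C.~Rackoff.
\emph{The Computational Complexity of Logical Theories}. Springer,
1979.

\bibitem[Gowers, 2010]{Gowers10} W.~T.~Gowers. Decompositions,
approximate structure, transference, and the Hahn--Banach theorem.
\emph{Bull.\ London Math.\ Soc.}, 42:573--606, 2010.

\bibitem[Hella and Vilander, 2016]{HV16} L.~Hella and M.~Vilander. The
succinctness of first-order logic over modal logic via a formula size
game. In \emph{Advances in Modal Logic}, vol.~11, 2016.
arXiv:1604.07225.

\bibitem[Kearns et al., 2002]{KMN02} M.~Kearns, Y.~Mansour, and A.~Ng.
A sparse sampling algorithm for near-optimal planning in large Markov
decision processes. \emph{Mach.\ Learn.}, 49:193--208, 2002.

\bibitem[Krause, 1996]{Krause96} M.~Krause. Geometric arguments yield
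better bounds for threshold circuits and distributed computing.
\emph{Theor.\ Comput.\ Sci.}, 156:99--117, 1996.

\bibitem[Kuusisto and Lutz, 2026]{KL26} A.~Kuusisto and C.~Lutz. Where
modal logic meets machine learning: Graph neural networks.
arXiv:2612.02011, 2026.

\bibitem[McShane, 1934]{McS34} E.~McShane. Extension of range of
functions. \emph{Bull.\ AMS}, 40:837--842, 1934.

\bibitem[Otto, 2004]{Otto04} M.~Otto. Elementary proof of the van
Benthem--Rosen characterisation theorem. Technical Report 2342, TU
Darmstadt, 2004.

\bibitem[Pisier, 1981]{Pisier81} G.~Pisier. Remarques sur un r\'esultat
non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle
1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem[Reingold et al., 2008]{RTTV08} O.~Reingold, L.~Trevisan,
M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In
\emph{FOCS 2008}, pp.~76--85, 2008.

\bibitem[Rosen, 1997]{Rosen97} E.~Rosen. Modal logic over finite
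structures. \emph{J.\ Logic Lang.\ Inf.}, 6:427--439, 1997.

\bibitem[Schr\"oder and Pattinson, 2011]{SP11} L.~Schr\"oder and
D.~Pattinson. Description logics and fuzzy probability. In \emph{IJCAI
2011}, 2011.

\bibitem[van Benthem, 1976]{vB76} J.~van Benthem. \emph{Modal
Correspondence Theory}. PhD thesis, Universiteit van Amsterdam, 1976.

\bibitem[van Breugel and Worrell, 2005]{BW05} F.~van Breugel and
J.~Worrell. A behavioural pseudometric for probabilistic transition
systems. \emph{Theor.\ Comput.\ Sci.}, 331:115--142, 2005.

\bibitem[Vapnik and Chervonenkis, 1971]{VC71} V.~Vapnik and
A.~Chervonenkis. On the uniform convergence of relative frequencies of
events to their probabilities. \emph{Theory Probab.\ Appl.},
16:264--280, 1971.

\bibitem[Wild and Schr\"oder, 2021]{WS21} P.~Wild and L.~Schr\"oder. A
quantified coalgebraic van Benthem theorem. In \emph{FoSSaCS 2021}.
Springer, 2021.

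\bibitem[Wild et al., 2018a]{WSPK18a} P.~Wild, L.~Schr\"oder,
D.~Pattinson, and B.~K\"onig. A van Benthem theorem for fuzzy modal
logic. In \emph{LICS 2018}, pp.~909--918, 2018.

\bibitem[Wild et al., 2018b]{WSPK18b} P.~Wild, L.~Schr\"oder,
D.~Pattinson, and B.~K\"onig. A van Benthem theorem for quantitative
probabilistic modal logic. arXiv:1810.04722, 2018.

\bibitem[Wild et al., 2019]{WSPK19} P.~Wild, L.~Schr\"oder,
D.~Pattinson, and B.~K\"onig. A modal characterization theorem for a
probabilistic fuzzy description logic. In \emph{IJCAI 2019},
pp.~1900--1906, 2019. arXiv:1906.00784.

\bibitem[Zadeh, 1968]{Zadeh68} L.~Zadeh. Probability measures of fuzzy
events. \emph{J.\ Math.\ Anal.\ Appl.}, 23:421--427, 1968.

\bibitem[Zweig and Bruna, 2022]{ZB22} A.~Zweig and J.~Bruna.
Exponential separations in symmetric neural networks.
arXiv:2206.01266, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

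\subsection{Game Distance}\label{app:game}

The game of \cite{WSPK19}, stated there for one role~$r$, has
configurations $(a,b,\epsilon)$. Duplicator wins at once if
$\epsilon=1$. Otherwise she loses if some atomic concept differs by
more than~$\epsilon$ at $a$ and~$b$, or if exactly one state is
blocking; failing that, she wins if both are blocking. In all other
cases, she picks a coupling~$\mu$ of $r_a,r_b$ and a $[0,1]$-valued
function $\epsilon'$ with $\ev_\mu(\epsilon')\le\epsilon$. Spoiler then
picks $(a',b')$ in the support of~$\mu$, and play continues from
$(a',b',\epsilon'(a',b'))$. Duplicator wins infinite plays. The game
distance $d^G(a,b)$ is the infimum of the $\epsilon$ for which she wins
from $(a,b,\epsilon)$.

The first move of a winning strategy satisfies $\epsilon'\ge d^G$ on
the support of~$\mu$. So $\Phi(d^G)\le d^G$, and $d\le d^G$ by the
Knaster--Tarski theorem. Conversely, since $d=\Phi(d)$, Duplicator can
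maintain the condition that $\epsilon>d(a,b)$ or $\epsilon=1$. She does
so by playing a nearly optimal coupling and $\epsilon'=\min(1,d+\eta)$
for a small enough $\eta>0$. Thus $d=d^G$.

\subsection{Omitted Proofs}

\subsubsection*{Proof of Lemma~\ref{lem:basic}}

The inequalities $d_j\le d_{j+1}\le d$ follow from monotonicity
of~$\Phi$. Non-expansiveness of concepts follows by induction on
concepts. In the modal step, let $C$ be non-expansive wrt.~$d_j$. Then
$|\ev_{r_a}(C)-\ev_{r_b}(C)|\le\ev_\mu(d_j)$ for every coupling~$\mu$
of $r_a,r_b$, and the cases with a blocking state hold by the
conventions on~$d_j^\downarrow$.

For a bounded morphism~$f$, let $e(a,b)$ be $0$ if $b=f(a)$, and $1$
otherwise. If $a$ is not $r$-blocking, then the image of~$r_a$ under
$a'\mapsto(a',f(a'))$ is a coupling of $r_a$ and $r_{f(a)}$; otherwise,
$f(a)$ is $r$-blocking too. So $\Phi(e)\le e$, and hence $d\le e$.
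\qed

\subsubsection*{Proof of Lemma~\ref{lem:rho}}

Let $a,a'$ be nodes in the trees of $t,t'$ that correspond to
subsamples $u,u'\in T_j$. We show $d(a,a')\le\rho(u,u')$ by induction
on~$j$, using $d=\Phi(d)$. For $j=0$, both sides are~$0$. For $j>0$, we
have $|A(a)-A(a')|\le\frac1N\sum_i\rho(u_{A,i},u'_{A,i})$. If exactly
one node is $r$-blocking, then $\rho(u,u')=1$; if both are, then $r$
contributes~$0$. Otherwise, coupling the $i$-th successors with each
other gives
$d^\downarrow(r_a,r_{a'})\le\frac1N\sum_i\rho(u_{r,i},u'_{r,i})$. The
lemma now follows by invariance of~$\phi$, applied at the roots.
\qed

\subsubsection*{Proof of Lemma~\ref{lem:eq}}

We rename bound variables apart and write $\FV(\psi)$ for the set of
free variables of~$\psi$. Define $\psi^\circ$ by recursion on the size
of~$\psi$. An equation $y=z$ becomes $1$ if $y,z$ are the same
variable, and $0$ otherwise. Further,
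\[
(\exists y.\,\psi)^\circ=(\exists y.\,\psi^\circ)\sqcup
\bigsqcup_{z\in\FV(\exists y.\psi)}(\psi[z/y])^\circ,
\]
where $\psi[z/y]$ substitutes $z$ for~$y$. The translation commutes
with all other constructs. It removes equality and does not increase
the rank.

Given a model~$\CI$ and $K>n$, let $\CI_K$ have the states
$\Delta^\CI\times\{1,\dots,K\}$, with $A(a,i)=A(a)$ and
$r_{(a,i)}(b,j)=r_a(b)/K$. The projection $p\colon\CI_K\to\CI$ is a
bounded morphism. We claim that if $|\FV(\psi)|+\qr(\psi)\le n+1$, then
for every \emph{injective} assignment~$\alpha$ of $\FV(\psi)$
in~$\CI_K$,
\[
\bigl|\psi^{\CI_K}(\alpha)-(\psi^\circ)^\CI(p\circ\alpha)\bigr|
\le\qr(\psi)\,\frac nK.
\]
We use induction on the size of~$\psi$. The side condition is inherited
by the formulae to which the hypothesis is applied. Atomic formulae
have equal values on both sides, in the case of equations by
injectivity. The connectives are non-expansive. In the two remaining
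cases, $\qr(\psi)\ge1$, so the image of~$\alpha$ has at most $n$
elements. Call the other states of~$\CI_K$ \emph{fresh}.

Let $\psi=\exists y.\,\chi$. Then $\psi^{\CI_K}(\alpha)$ is the maximum
of the values $\chi[z/y]^{\CI_K}(\alpha)$ for $z\in\FV(\psi)$ and of
the supremum of $\chi^{\CI_K}(\alpha[y\mapsto b])$ over fresh~$b$. The
inductive hypothesis applies to all these values. Since $K>n$, the
fresh states project onto all of~$\Delta^\CI$, and the claim follows.

Let $\psi=\dia{z}{r}{y}{\chi}$. If $\alpha(z)$ is $r$-blocking, both
values are~$0$. Otherwise, a random $r$-successor~$b$ of $\alpha(z)$ is
fresh with probability at least $1-n/K$, and $p(b)$ has law
$r_{p(\alpha(z))}$. The inductive hypothesis applies for fresh~$b$, so
the difference is at most $\qr(\chi)\,n/K+n/K$. This proves the claim.

By invariance, $\phi^\CI(a)=\phi^{\CI_K}((a,1))$, and by the claim this
is within $n^2/K$ of $(\phi^\circ)^\CI(a)$. Now let $K\to\infty$.
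\qed

\subsubsection*{Proof of Lemma~\ref{lem:limit}}

We first show that if $\psi(x_1,\dots,x_k)$ has rank at most~$j$ and
does not contain equality, then for tuples $\bar a,\bar b$ in one and
the same model,
\[
|\psi(\bar a)-\psi(\bar b)|\le2^j\sum_{i=1}^kd_j(a_i,b_i).
\]
We use induction on~$\psi$. Atoms and connectives are immediate. For
$\exists y.\,\chi$, use the same value~$c$ of~$y$ on both sides, noting
that $d_{j-1}(c,c)=0$. Let $\psi=\dia{x_l}{r}{y}{\chi}$. If both
$a_l,b_l$ are $r$-blocking, then the left side is~$0$; if exactly one
is, then $d_j(a_l,b_l)=1$. Otherwise, for every coupling~$\mu$ of
$r_{a_l},r_{b_l}$, the inductive hypothesis bounds the left side by
$2^{j-1}\bigl(\sum_id_{j-1}(a_i,b_i)+\ev_\mu(d_{j-1})\bigr)$. The
infimum of $\ev_\mu(d_{j-1})$ is at most $d_j(a_l,b_l)$, which gives
the bound.

Apply this to $\phi^\circ$ in the disjoint union of the given model and
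the tree of a proper sample~$t$. By Lemmas~\ref{lem:basic}
and~\ref{lem:eq}, we get $|\phi(a)-\phi(t)|\le2^nd_n(a,t)$, where $t$
stands for the root of its tree. It therefore suffices to show that for
all $j$ and~$a$,
\[
D^N_j(a):=\ev_{t\sim\sigma^N_j(a)}\,d_j(a,t)\longrightarrow0
\qquad(N\to\infty).
\]
This is trivial for $j=0$. For $j+1$, we treat the finitely many terms
of the maximum defining $d_{j+1}$ separately. For atomic concepts, use
the law of large numbers. Roles at which $a$ is blocking
contribute~$0$.

For any other role~$r$, generate the entries $t_{r,i}$ by drawing $b_i$
from~$r_a$ and then $t_{r,i}$ from $\sigma^N_j(b_i)$. Let $\hat r$ be
the empirical distribution of $b_1,\dots,b_N$, and put
$\zeta=\sum_b(r_a(b)\ominus\hat r(b))$. Give mass
$\frac1N\min(1,r_a(b_i)/\hat r(b_i))$ to the pair consisting of $b_i$
and the $i$-th $r$-successor of the root. These masses add up to
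$1-\zeta$ and extend to a coupling. So the term for~$r$ is at most
$\zeta+\frac1N\sum_id_j(b_i,t_{r,i})$, and its expectation is at most
\[
\sum_b\ev\bigl(r_a(b)\ominus\hat r(b)\bigr)+\sum_br_a(b)\,D^N_j(b).
\]
In both sums, the summand for~$b$ is at most $r_a(b)$. It tends to~$0$,
by the law of large numbers in the first sum and by the inductive
hypothesis in the second. Dominated convergence finishes the proof.
\qed

\subsubsection*{Proof of Lemma~\ref{lem:kernel}}

Concepts are kernels by Lemma~\ref{lem:basic}, and closure under the
connectives is immediate. Consider $\kappa^r(a,b)$ and
$\kappa^r(a',b')$. If exactly one of $a,a'$ or exactly one of $b,b'$ is
$r$-blocking, then $d(a,a')+d(b,b')\ge1$. Otherwise, if any of the four
states is $r$-blocking, then both values are~$0$. If none is, let $\mu$
couple $r_a,r_{a'}$ and let $\mu'$ couple $r_b,r_{b'}$. Integrating the
kernel inequality for~$\kappa$ over $\mu\otimes\mu'$ bounds the
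difference by $\ev_\mu(d)+\ev_{\mu'}(d)$. Now take infima and use
$d=\Phi(d)$.

We have
$\theta_\kappa(x)=(\frac12\sqcap A(z)\sqcap\kappa)^r(x,x)$. So
$\theta_\kappa$ is $2$-Lipschitz wrt.~$d$, with values in
$[0,\frac12]$. The formula~$\beta$ expresses a concept and is thus
non-expansive. Hence $\min(\beta,\frac14)\cdot\theta_\kappa$ has
Lipschitz constant at most $1\cdot\frac12+\frac14\cdot2=1$.
In~\eqref{eq:phikappa}, we may replace $\beta\cdot\theta_\kappa$ with
this function, since the second argument of the minimum vanishes for
$\beta\ge\frac14$. Thus $\phi_\kappa$ is the minimum of two
non-expansive functions.
\qed

\subsubsection*{Proof of Proposition~\ref{prop:tower}}

In this proof, constants may depend on~$n$. Suppose that we have $K$
states at pairwise $d_j$-distance at least~$\eta$, with $K$ large. Form
$\lfloor K/2\rfloor$ disjoint pairs of them. By the Gilbert--Varshamov
bound, there are $2^{\Omega(K)}$ ways of choosing one state from each
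pair such that any two ways differ on at least a quarter of the pairs.
For each of them, add a state whose successor distribution is uniform
on the chosen states. Every coupling of two of these distributions has
mass at least~$\frac14$ off the diagonal. So the new states have
pairwise $d_{j+1}$-distance at least $\eta/4$.

Start with $\Omega(1/\epsilon)$ states whose values of~$A$ are
$5\cdot4^{n-1}\epsilon$ apart, and apply this construction $n-1$ times.
We obtain a set~$X$ of at least $\exp_{n-1}(\Omega(1/\epsilon))$ states
at pairwise $d_n$-distance at least $5\epsilon$. For $S\subseteq X$,
the property $Q_S(a)=\max_{b\in S}(5\epsilon\ominus d_n(a,b))$, with
$Q_\emptyset=0$, is non-expansive wrt.~$d_n$. It takes the value
$5\epsilon$ on~$S$ and $0$ on $X\setminus S$.

Suppose that every $Q_S$ has an $\epsilon$-approximant of size at
most~$s$. Rounding constants to multiples of
$1/\lceil s/\epsilon\rceil$ gives $2\epsilon$-approximants from a set
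of $(s/\epsilon)^{O(s)}$ concepts, and these must be pairwise distinct.
So $s\log(s/\epsilon)=\Omega(|X|)$. For small~$\epsilon$, this implies
$s\ge\sqrt{|X|}\ge\exp_{n-1}(\gamma_n/\epsilon)$ for a suitable
$\gamma_n>0$.
\qed

\end{document}
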